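# Existence of solutions of the master equation for singular interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gangbo and Święch, and then Bessi, solved the first order master equation on the torus for short times when the interaction kernel $\phi$ is of class $C^3$. We show that, on sufficiently smooth positive densities, $\phi$ can be any even distribution with $\sup_k|k|^2\hat\phi(k)<\infty$, under a similar one-sided bound on the final kernel. If the condition on $\phi$ fails, the translation invariant problem has no equivariant classical solution near the uniform density. For small data and crowd-averse kernels at least as singular as the Coulomb one, the solution is global in time. We also treat $W^{2,p'}$ kernels with $L^p$ densities for short times; the case $p=1$ is that of $C^2$ kernels and arbitrary measures.

## Introduction

In a first order mean field game, infinitely many players move without noise, and each pays a cost which depends on the distribution of the others. We work in the setting of Gangbo and Święch [11] and Bessi [6], where the players live on $\mathbf T^d=\mathbf R^d/\mathbf Z^d$ and interact through two even kernels $\phi$ and $U^1$. In those papers the kernels are of class $C^3$. This leaves out Riesz kernels, local congestion and the Coulomb kernel, whose optimal curves solve the pressureless Euler–Poisson system. Our aim is to determine the kernels for which the existence theorem survives.

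Let $\Omega=[0,1)^d$ and $M=L^2(\Omega,\mathbf R^d)$, and let $\mu_\psi$ be the law on $\mathbf T^d$ of $\psi\in M$. Given also a potential $U^0$, we set
$$F(q,\mu)=\phi*\mu(q),\qquad u_0(q,\mu)=U^0(q)+U^1*\mu(q),\qquad Q_\phi(\mu)=\tfrac12\int\phi*\mu\,d\mu .$$
The meaning of $Q_\phi$ for singular kernels is given in section 1. The population minimizes the action
$$\mathcal A(t,\gamma)=\int_t^0\Big[\tfrac12\|\dot\gamma_s\|_M^2-Q_\phi(\mu_{\gamma_s})\Big]ds+\int U^0d\mu_{\gamma_0}+Q_{U^1}(\mu_{\gamma_0})\tag{1}$$
over curves $\gamma\in AC([t,0],M)$ with $\gamma_t=\psi$. The optimality system is
$$\begin{cases}-\partial_sv+\frac12|\nabla v|^2+F(\cdot,\rho_s)=0, & v_0=u_0(\cdot,\rho_0),\\ \partial_s\rho-\operatorname{div}(\rho\nabla v)=0, & \rho_t=\mu_\psi .\end{cases}\tag{2}$$
Whenever (1) has a unique minimizer $\sigma=\sigma^{(t,\psi)}$ in the class of curves under consideration, the value of a single player is
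$$u(t,q,\psi)=\min_{y_t=q}\Big\{\int_t^0\Big[\tfrac12|\dot y_s|^2-F(y_s,\mu_{\sigma_s})\Big]ds+u_0(y_0,\mu_{\sigma_0})\Big\}.\tag{3}$$
With $\nabla$ and $D$ the gradients in $q$ and $\psi$, the master equation reads
$$-\partial_tu+\tfrac12|\nabla u|^2+F(q,\mu_\psi)+\int_\Omega\nabla u(t,\psi(\omega),\psi)\cdot Du(t,q,\psi)(\omega)\,d\omega=0,\qquad u|_{t=0}=u_0.\tag{4}$$

If $u$ is seen as a function of the density $\rho$ of $\mu_\psi$, with derivative $\delta u$, the integral in (4) becomes $-\delta u(t,q,\rho)[\operatorname{div}(\rho\nabla u(t,\cdot,\rho))]$. We use this form when the kernels are distributions. Let $\|\cdot\|_m$ be the norm of $H^m(\mathbf T^d)$, let $\mathcal D$ be open in $\{\rho\in H^m:\int\rho=1\}$, and let $I$ be a time interval ending at $0$. We call $u$ a *classical solution* on $I\times\mathcal D$ if, for some integer $m'\in(d/2,m)$,

- the map $(t,\rho)\mapsto u(t,\cdot,\rho)\in H^{m'+2}$ is of class $C^1$;
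- $\delta u(t,q,\rho)$ is bounded for the norm of $H^{m'}$, uniformly in $(q,\rho)$ and in bounded $t$;
- (4) holds at every point, in the form just described.

We call $u$ *equivariant* if $u(t,q+y,\rho(\cdot-y))=u(t,q,\rho)$ for all $y$.

Our main hypothesis is a one-sided bound on the Fourier coefficients:
$$\sup_{k\in\mathbf Z^d}|k|^2\hat\phi(k)<+\infty,\qquad\inf_{k\in\mathbf Z^d}|k|^2\hat U^1(k)>-\infty.\tag{H}$$
For minimality among all curves we need a stronger one.

**(H′)** Each of $\phi$ and $-U^1$ is the sum of an even $C^{1,1}$ function and an even distribution $g$ with $\hat g(k)\le C|k|^{-\beta}$ for $k\ne0$, where $\beta>d$ and $\beta\ge2$.

Neither hypothesis limits the size or the regularity of the crowd-averse part of the kernels, which is the negative part of $\hat\phi$ and the positive part of $\hat U^1$. We set
$$\mathcal D^m_R=\Big\{\rho\in H^m:\ \int\rho=1,\quad\|\rho\|_m<R,\quad R^{-1}<\rho<R\Big\}.$$

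**Theorem 1.** *Let $U^0\in C^\infty$, and let $\phi,U^1$ be real even distributions satisfying (H). For every integer $j\ge2$ there is $m$ such that, for every $R>1$, there is $T>0$ with the following properties. Let $t\in[-T,0]$ and let $\psi\in M$ have law $\bar\rho\in\mathcal D^m_R$.*

*1) Among the curves from $\psi$ whose laws have densities at most $2R$, the action has a unique minimizer $\sigma$. If (H′) holds, $\sigma$ is the unique minimizer among all curves from $\psi$.*

*2) The law of $\sigma_s$ has a density $\rho_s$ with values in $[\frac1{2R},2R]$, and there is $v$ such that $(v,\rho)$ solves (2). The functions $v,\nabla v,\rho$ are of class $C^j$ in $(s,q,t,\bar\rho)$, and the minimal action is of class $C^j$ in $(t,\bar\rho)$.*

*3) The function $u$ of (3) depends on $\psi$ only through $\bar\rho$. It is of class $C^j$, and it is a classical solution of (4) on $[-T,0]\times\mathcal D^m_R$. If $U^0=0$, it is equivariant.*

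*4) For a.e. $\omega$, the path $s\mapsto\sigma_s(\omega)$ is the unique minimizer in (3) from $q=\psi(\omega)$, and $\dot\sigma_s(\omega)=-\nabla u(s,\sigma_s(\omega),\sigma_s)$.*

The condition on $\phi$ in (H) cannot be weakened, whatever $U^1$ is. We prove the same for the condition on $U^1$ when $|k|^2\hat\phi(k)$ is bounded.

**Theorem 2.** *Let $U^0=0$ and let $\phi,U^1$ be real even distributions. Suppose either that $\sup_k|k|^2\hat\phi(k)=+\infty$, or that $|k|^2\hat\phi(k)$ is bounded and $\inf_k|k|^2\hat U^1(k)=-\infty$.*

*1) If $\psi$ has uniform law and $t<0$, the constant curve is not a minimizer, even among curves whose densities are smooth and arbitrarily close to $1$.*

*2) For no $T>0$, no $m$ and no neighbourhood $\mathcal D$ of $1$ does (4) have an equivariant classical solution on $[-T,0]\times\mathcal D$.*

Without interaction, every non-constant $U^0$ produces shocks in finite time. A sufficiently singular interaction prevents this for small data.

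**Theorem 3.** *Let $\phi,U^1$ be real even distributions with $\hat\phi(k)\le-c|k|^{-2}$ and $\hat U^1(k)\ge0$ for $k\ne0$, where $c>0$. For every $j\ge2$ there are $m$ and $\varepsilon>0$ with the following property. If $U^0\in C^\infty$ and $\|U^0\|_m<\varepsilon$, then points 1)–4) of theorem 1 hold for all $t\le0$, with $R=2$ and with $\mathcal D^m_R$ replaced by $\{\int\bar\rho=1,\ \|\bar\rho-1\|_m<\varepsilon\}$. The minimizer is unique among all curves.*

Theorem 1 asks more of the initial measure than [6] and [11] do. Some restriction is unavoidable, as we show in section 2. The last theorem trades regularity of the kernels against integrability of the measure. For $1<p<\infty$, let $M_R$ be the set of $\psi\in M$ whose law has a density of $L^p$ norm at most $R$. For $p=1$, let $M_R=M$.

**Theorem 4.** *Let $1\le p<\infty$ and $U^0\in C^2$. Let $\phi,U^1$ be even and belong to $W^{2,p'}$, or to $C^2$ if $p=1$. For every $R\ge1$ there is $T>0$ such that the following holds for $(t,\psi)\in[-T,0]\times M_R$.*

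*1) The action has a unique minimizer among the curves from $\psi$ with values in $M_{2R}$. It has the form $\sigma_s=X_s\circ\psi$ with $X_s$ bi-Lipschitz, and point 4) of theorem 1 holds.*

*2) The function $u$ is differentiable at $(t,q,\psi)$ for every $q$, where the increments of $\psi$ stay in $M_{2R}$ and are measured in $L^\infty$. Its gradient $Du$ belongs to $L^1(\Omega,\mathbf R^d)$, and (4) holds. If $p=1$, then $u\in C^1([-T,0]\times\mathbf T^d\times M)$.*

For $p=1$ this gives back the existence theorem of [6] and [11], with a $C^1$ solution. The statement in [6] has $C^2$ regularity on $M$. That cannot be expected in general, because functionals like $\psi\mapsto\int U^1(q-\psi)\,d\omega$ are not of class $C^2$ on $M$; see appendix A of [9].

Short time existence has been extended to more general Hamiltonians and couplings in [17], [5] and [19]. Global solutions without noise are built in [9], [2] and [3] under convexity or monotonicity conditions. In these works the couplings are regular functions of the measure, which excludes singular kernels. Ambrose and Mészáros [1] solve master equations with local couplings on Sobolev densities, and our notion of solution is close to theirs, but they rely on a non-degenerate noise. Without noise, the system (2) or its two-point version has been studied for the Coulomb kernel in [15] and [10], and for local couplings in [20], following Lions. We know of no earlier solution of the noiseless master equation for Coulomb or Riesz kernels, and of no earlier characterization of the admissible kernels.

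The core of the proof is lemma 3.1. It applies the duality identity of Lasry and Lions [14] to high derivatives of the solution. Combining duality with translations to gain regularity is a known idea; see [21] and [12]. Here the crowd-averse part of the kernels commutes with derivatives and has the good sign, so it can be dropped from the identity. What remains closes with the transport estimate for the density. Minimality follows from Carathéodory's calibration argument [7], as in [6]. The pairing of $W^{2,p'}$ kernels with $L^p$ densities comes from the theory of the aggregation equation [4].

Section 1 fixes the notation and proves three transport inequalities. Section 2 discusses the hypotheses. The minimizers are constructed in section 3, and theorems 1 and 3 are completed in section 4. Sections 5 and 6 prove theorems 2 and 4.

## §1. Notation and preliminary inequalities

Functions on $\mathbf T^d$ are identified with periodic functions. We write $(\cdot,\cdot)$ for the product of $L^2(\mathbf T^d)$, $L^rH^n$ for $L^r([t,0],H^n)$ and $\mathcal W_2$ for the Wasserstein distance on $\mathbf T^d$. By convention, $\|\mu\|_{L^1}=1$ for every probability measure. For an integer $n>d/2$ we have the standard product inequality
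$$\|\partial^\alpha f\,\partial^{\alpha'}g\|_0\le C\|f\|_n\|g\|_n\qquad\text{if }|\alpha|+|\alpha'|\le n.\tag{1.1}$$

For a signed measure $\nu$ we define
$$Q_\phi(\nu)=\lim_{\epsilon\downarrow0}\tfrac12\sum_ke^{-\epsilon|k|^2}\hat\phi(k)|\hat\nu(k)|^2.$$
The limit equals $\frac12\int\phi*\nu\,d\nu$ if $\phi*\nu$ is continuous. By monotone convergence, it exists in $[-\infty,+\infty)$ if $\sum_k\hat\phi(k)_+|\hat\nu(k)|^2<\infty$. These two cases and their sums cover all the competitors in theorems 1, 3 and 4. If $\phi*\mu$ is continuous, expanding the square and letting $\epsilon\to0$ gives
$$Q_\phi(\nu)=Q_\phi(\mu)+\int\phi*\mu\,d(\nu-\mu)+Q_\phi(\nu-\mu).\tag{1.2}$$

Point 1) of the next lemma is due to Loeper [16]. For inequalities like point 2), see [22].

**Lemma 1.1.** *Let $\mu,\nu$ be probability measures on $\mathbf T^d$.*

*1) If $\|\mu\|_{L^\infty},\|\nu\|_{L^\infty}\le R$, then $\|\nu-\mu\|_{-1}\le C(R)\,\mathcal W_2(\mu,\nu)$.*

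*2) If $\|\mu\|_{L^\infty}\le R$, $\beta>d$ and $\beta\ge2$, then $\|\nu-\mu\|_{-\beta/2}\le C(R,\beta)\,\mathcal W_2(\mu,\nu)$.*

*3) If $1\le p<\infty$ and $\|\mu\|_{L^p},\|\nu\|_{L^p}\le R$, then $|Q_\phi(\nu-\mu)|\le R\|\nabla^2\phi\|_{L^{p'}}\mathcal W_2(\mu,\nu)^2$.*

**Proof.** Choose $\eta,h\in M$ with $\mu_\eta=\mu$, $\mu_{\eta+h}=\nu$ and $\|h\|_M=\mathcal W_2(\mu,\nu)$. Let $\mu^\theta$ be the law of $\eta^\theta=\eta+\theta h$. We use two facts on this interpolation ([18], and [8] for the torus). The $L^p$ norm of $\mu^\theta$ is at most the larger of the norms of $\mu$ and $\nu$, for every $p\in[1,\infty]$. Moreover, the optimal map is monotone, so $\|\mu^\theta\|_{L^\infty}\le(1-\theta)^{-d}\|\mu\|_{L^\infty}$.

For smooth $f$ and $r\ge2$, Hölder's inequality gives
$$\Big|\int f\,d(\nu-\mu)\Big|\le\|h\|_M\int_0^1\|\nabla f\|_{L^2(\mu^\theta)}d\theta\le\|h\|_M\|\nabla f\|_{L^r}\int_0^1\|\mu^\theta\|_{L^\infty}^{1/r}d\theta .$$
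Taking $r=2$ proves 1). In case 2), the Sobolev embedding gives $\|\nabla f\|_{L^r}\le C\|f\|_{\beta/2}$ for some $r>d$ with $r\ge2$, and $(1-\theta)^{-d/r}$ is integrable.

It suffices to prove 3) for smooth $\phi$. In that case
$$2Q_\phi(\nu-\mu)=-\int_{[0,1]^2}\int_{\Omega^2}\nabla^2\phi\big(\eta^\theta(\omega)-\eta^{\theta'}(\omega')\big)h(\omega)\cdot h(\omega')\,d\omega\,d\omega'\,d\theta\,d\theta'.$$
The integral of the norm of this kernel in either $\omega$ or $\omega'$ is at most $R\|\nabla^2\phi\|_{L^{p'}}$, and Schur's test concludes. ∎

## §2. Assumptions on the kernels

Fourier coefficients of distributions grow at most polynomially. Hence we can fix an integer $\ell\ge2$ such that
$$\|\phi*f\|_n+\|U^1*f\|_n\le C\|f\|_{n+\ell}\qquad\text{for all }n.\tag{2.1}$$
Hypothesis (H) says that, for $f$ of mean zero,
$$(\phi*f,f)\le C\|f\|_{-1}^2,\qquad(U^1*f,f)\ge-C\|f\|_{-1}^2.\tag{2.2}$$
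Under the hypotheses of theorem 3 we have instead
$$(\phi*f,f)\le-c'\|f\|_{-1}^2,\qquad(U^1*f,f)\ge0,\qquad c'>0.\tag{2.3}$$

**Lemma 2.1.** *The inequalities*
$$Q_\phi(\nu-\mu)\le K\mathcal W_2(\mu,\nu)^2,\qquad Q_{U^1}(\nu-\mu)\ge-K\mathcal W_2(\mu,\nu)^2\tag{2.4}$$
*hold in each of the following cases, with $K$ depending only on $R$ and on the kernels.*

*a) (H) holds, and $\mu,\nu$ have densities at most $2R$.*

*b) (H′) holds, $\mu$ has density at most $2R$, and $\nu$ is arbitrary.*

*c) The kernels are as in theorem 3, and $\mu,\nu$ are arbitrary. Here $K=0$.*

*d) The kernels are as in theorem 4, and $\|\mu\|_{L^p},\|\nu\|_{L^p}\le2R$.*

**Proof.** Cases a) and d) are points 1) and 3) of lemma 1.1, and c) follows from the signs of the coefficients. For b), apply point 3) with $p=1$ to the $C^{1,1}$ part and point 2) to the rest. ∎

The Riesz kernels illustrate the hypotheses. Let $\hat g_\beta(k)=|k|^{-\beta}$ for $k\neq0$ and $\hat g_\beta(0)=0$. Up to a factor, $g_2$ is the Coulomb kernel; $g_0=\delta_0-1$ gives a local coupling; and $g_\beta$ behaves like $|x|^{\beta-d}$ for $0<\beta<d$. Take $U^1=0$.

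The crowd-averse kernel $\phi=-g_\beta$ satisfies (H′) for every real $\beta$, and theorem 3 applies to it if $\beta\le2$. If $\beta\le d$, there is no unique minimizer from a constant $\psi$. Indeed, a unique minimizer would be invariant under the measure preserving bijections of $\Omega$. It would then be a moving Dirac mass, whose action is $+\infty$. So the initial measure has to be restricted.

The crowd-seeking kernel $\phi=g_\beta$ satisfies (H) exactly when $\beta\ge2$, and it satisfies (H′) if moreover $\beta>d$. If $\beta\le d$, a curve which collapses to a point and stays there has action $-\infty$. So the competitors in point 1) of theorem 1 have to be restricted in this range.

## §3. Minima on short and long time intervals

We treat theorems 1 and 3 together. In the *short time case*, (2.2) holds, $I=[-T,0]$ and $\mathcal D=\mathcal D^m_R$. In the *long time case*, (2.3) holds, $I=(-\infty,0]$, $R=2$ and $\mathcal D$ is the ball of theorem 3.

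Let $V_N$ be the space of real trigonometric polynomials with frequencies $|k|\le N$, and let $\Pi$ be the orthogonal projection on $V_N$. We begin with a linear system for $w,r:[t,0]\to V_N$, in which $f$ and $h$ take values in $V_N$:
$$\begin{cases}\partial_sw=\Pi(b\cdot\nabla w)+\phi*r+f, & w_0=U^1*r_0+h,\\ \partial_sr=\Pi\operatorname{div}(rb+a\nabla w+g).\end{cases}\tag{3.1}$$
We put $\lambda=|t|^{1/2}$ in the short time case and $\lambda=1$ in the long time case.

**Lemma 3.1.** *Let $n>d/2$ be an integer. There are $\delta\in(0,1)$ and $C$, independent of $N$ and of $t<0$, with the following property. Suppose that*
$$a\ge\tfrac1{2R},\qquad\sup_s\|a_s\|_{n+1}\le2R,\qquad\|b\|_{L^2H^{n+2}}\le\delta,$$
*and, in the short time case, that $|t|\le\delta$. Then every solution of (3.1) with $r_t=0$ satisfies*
$$\|\nabla w\|_{L^2H^{n+1}}+\lambda^{-1}\sup_s\|r_s\|_n\le CE,$$
*where $E=\|g\|_{L^2H^{n+1}}+\lambda\|f\|_{L^1H^{n+2}}+\lambda\|h\|_{n+2}$.*

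**Proof.** Set $W=\|\nabla w\|_{L^2H^{n+1}}$, $S=\sup_s\|r_s\|_n$ and $Z=\|r\|_{L^2H^n}$. Note that $r_s$ has mean zero. The projection $\Pi$ is self-adjoint and commutes with derivatives, so it drops out of all the products below.

**Step 1.** We estimate $r$. For $|\alpha|\le n$, inequality (1.1) gives
$$\|\partial^\alpha\operatorname{div}(rb)-b\cdot\nabla\partial^\alpha r\|_0\le C\|b\|_{n+1}\|r\|_n.$$
Integrating by parts in $(b\cdot\nabla\partial^\alpha r,\partial^\alpha r)$, we obtain
$$\frac d{ds}\|r\|_n^2\le C\|r\|_n\big(\|b\|_{n+1}\|r\|_n+\|\nabla w\|_{n+1}+\|g\|_{n+1}\big).$$
Hence $S^2\le CZ(\delta S+W+E)$. In the short time case $Z\le\lambda S$. For small $\delta$ we conclude that
$$S\le C\lambda(W+E)\quad\text{(short time)},\qquad S\le C(Z+W+E)\quad\text{(long time)}.\tag{3.2}$$

**Step 2.** Let $\Gamma$ be one of the operators $1,\partial_1^{n+1},\dots,\partial_d^{n+1}$. By (3.1),
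$$\frac d{ds}(\Gamma w,\Gamma r)=\mathcal C_\Gamma+(\phi*\Gamma r,\Gamma r)+(\Gamma f,\Gamma r)-\big(\Gamma\nabla w,\Gamma(a\nabla w+g)\big),$$
where $\mathcal C_\Gamma=(\Gamma(b\cdot\nabla w),\Gamma r)-(\Gamma\nabla w,\Gamma(rb))$. The two terms of highest order in $\mathcal C_\Gamma$ cancel, so that
$$\mathcal C_\Gamma=([\Gamma,b]\cdot\nabla w,\Gamma r)-(\Gamma\nabla w,[\Gamma,b]r).$$
In each commutator at least one derivative falls on $b$. By (1.1) at the levels $n+1$ and $n$,
$$\|[\Gamma,b]\cdot\nabla w\|_1\le C\|b\|_{n+2}\|\nabla w\|_{n+1},\qquad\|[\Gamma,b]r\|_0\le C\|b\|_{n+1}\|r\|_n.$$
We also have $\|\Gamma r\|_{-1}\le C\|r\|_n$. Define
$$J_\Gamma=\int_t^0(\Gamma\nabla w,\Gamma(a\nabla w))\,ds,\qquad P_\Gamma=-\int_t^0(\phi*\Gamma r,\Gamma r)\,ds+(U^1*\Gamma r_0,\Gamma r_0).$$
Integrating in time and using the boundary conditions, we get
$$\begin{aligned}J_\Gamma+P_\Gamma&=\int_t^0\big[\mathcal C_\Gamma+(\Gamma f,\Gamma r)-(\Gamma\nabla w,\Gamma g)\big]ds-(\Gamma h,\Gamma r_0)\\&\le C\delta WS+CE(W+\lambda^{-1}S).\end{aligned}\tag{3.3}$$

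**Step 3.** We bound the left side of (3.3) from below. We have $J_1\ge\frac1{2R}\|\nabla w\|^2_{L^2H^0}$. Since $\|[\Gamma,a]\nabla w\|_0\le C\|\nabla w\|_n$ by (1.1), the other $\Gamma$ satisfy
$$J_\Gamma\ge\tfrac1{2R}\|\Gamma\nabla w\|_{L^2H^0}^2-CW\|\nabla w\|_{L^2H^n}.$$
The interpolation inequality $\|\cdot\|_n\le\epsilon\|\cdot\|_{n+1}+C_\epsilon\|\cdot\|_0$ then gives $K_0\ge1$ such that
$$K_0J_1+\sum_{\Gamma\ne1}J_\Gamma\ge W^2/C.$$
We add the inequalities (3.3) with the same weights.

In the short time case, (2.2) gives $P_\Gamma\ge-CS^2$. By (3.2) and $\lambda^2\le\delta$,
$$W^2\le C\delta(W+E)^2+CE(W+E).$$
In the long time case, (2.3) gives $P_\Gamma\ge0$ and $\sum_\Gamma P_\Gamma\ge Z^2/C$. By (3.2),
$$W^2+Z^2\le C(\delta W+E)(Z+W+E).$$
For small $\delta$ we obtain $W\le CE$ in the first case and $W+Z\le CE$ in the second. The bound on $S$ follows from (3.2). ∎

We now fix the indices:
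$$\kappa=3\ell+2,\qquad m'=\kappa+d,\qquad n_*=m'+(j+1)(\kappa+1)+\ell,\qquad m=n_*+\ell+3.$$
We choose $\delta$ so that lemma 3.1 holds for all the integers $n\in(d/2,n_*]$. We take $N$ so large that $\|\Pi\bar\rho-\bar\rho\|_{L^\infty}\le\frac1{4R}$ for all $\bar\rho\in\mathcal D$. The truncation of (2) is a boundary value problem for an ordinary differential equation in $V_N\times V_N$:
$$\begin{cases}\partial_sv=\frac12\Pi|\nabla v|^2+\phi*\rho, & v_0=\Pi U^0+U^1*\rho_0,\\ \partial_s\rho=\Pi\operatorname{div}(\rho\nabla v), & \rho_t=\Pi\bar\rho.\end{cases}\tag{3.4}$$

**Definition.** A solution of (3.4) is *admissible* if
$$\tfrac1{2R}\le\rho\le2R,\qquad\sup_s\|\rho_s\|_{n_*+1}\le2R,\qquad\|\nabla v\|_{L^2H^{n_*+2}}\le\delta.\tag{3.5}$$

By (2.1) and the first equation of (3.4), admissible solutions satisfy
$$\sup_s\|(v_s,\rho_s)\|_{n_*-\ell}\le C,\tag{3.6}$$
uniformly in $N$, $\bar\rho$ and bounded $t$.

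**Lemma 3.2.** *Let $T$, respectively $\varepsilon$, be small enough, independently of $N$. For every $(t,\bar\rho)\in I\times\mathcal D$, problem (3.4) has exactly one admissible solution. It is a smooth function of $(s,t,\bar\rho)$.*

**Proof. Step 1.** We show that an admissible solution satisfies (3.5) with strict inequalities. This is clear for $t=0$. For $t<0$ we use lemma 3.1 with $n=n_*$.

Consider the short time case. The pair $(w,r)=(v,\rho-\rho_t)$ solves (3.1) with
$$a=\tfrac12(\rho+\rho_t),\quad b=\tfrac12\nabla v,\quad f=\phi*\rho_t,\quad g=0,\quad h=\Pi U^0+U^1*\rho_t.$$
Therefore $\|\nabla v\|_{L^2H^{n+1}}\le C\lambda$. Next, $(w,r)=(\partial_iv,\partial_i\rho-\partial_i\rho_t)$ solves (3.1) with
$$a=\rho,\quad b=\nabla v,\quad f=\phi*\partial_i\rho_t,\quad g=\partial_i\rho_t\,\nabla v,\quad h=\partial_i\Pi U^0+U^1*\partial_i\rho_t.$$
By the previous bound and the choice of $m$, again $E\le C\lambda$. Thus
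$$\|\nabla v\|_{L^2H^{n+2}}\le C|t|^{1/2},\qquad\sup_s\|\rho_s-\rho_t\|_{n+1}\le C|t|,$$
which gives strict inequalities for small $T$.

In the long time case, let $\chi_s=e^{t-s}$ and let $\mathbf e_i$ be the $i$-th coordinate vector. The pair $(w,r)=(\partial_iv,\partial_i\rho-\chi\,\partial_i\rho_t)$ solves (3.1) with $a=\rho$, $b=\nabla v$ and
$$f=\chi\,\phi*\partial_i\rho_t,\qquad g=\chi\big[\partial_i\rho_t\nabla v+(\rho_t-1)\mathbf e_i\big],\qquad h=\partial_i\Pi U^0+e^tU^1*\partial_i\rho_t.$$
Here $E\le C\varepsilon$ uniformly in $t$. By Poincaré's inequality,
$$\|\nabla v\|_{L^2H^{n+2}}+\sup_s\|\rho_s-1\|_{n+1}\le C\varepsilon,$$
which gives strict inequalities for small $\varepsilon$.

**Step 2.** The difference $(w,r)$ of two admissible solutions $(v,\rho)$ and $(v',\rho')$ solves (3.1) with $a=\frac12(\rho+\rho')$, $b=\frac12\nabla(v+v')$ and zero data. Hence $r=0$ and $\nabla w=0$, and the first equation gives $w=0$. This proves uniqueness.

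**Step 3.** Fix $\bar\rho$, and let $I'$ be the set of $t\in I$ for which an admissible solution exists. It contains $0$, and it is closed by (3.6) and continuous dependence.

To see that it is open, parametrize the solutions by their final density $\xi=\rho_0$, and consider the shooting map $\xi\mapsto\rho_t$ on the elements of $V_N$ of mean $1$. An element of the kernel of its derivative yields a solution of (3.1) with $a=\rho$, $b=\nabla v$ and zero data. It vanishes by lemma 3.1. The dimension is finite, so the derivative is invertible. The implicit function theorem gives solutions for all nearby $(t,\bar\rho)$, depending smoothly on these parameters, and they are admissible by step 1. Thus $I'=I$. ∎

In the next lemma, derivatives in $t$ are taken at fixed $s$.

**Lemma 3.3.** *Let $i\ge0$ and $n$ be integers with $d/2+i\kappa<n\le n_*-\ell$. Every derivative of order $i$ of the admissible solution with respect to $(s,t,\bar\rho)$ is bounded in $H^{n-i\kappa}$, provided that the directions of differentiation in $\bar\rho$ lie in the unit ball of $H^n$. The bound is uniform in $N$, $s$, $\bar\rho$ and bounded $t$.*

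**Proof.** Let $(w,r)$ solve (3.1) with $a=\rho$, $b=\nabla v$, $h=0$ and $r_t$ of mean zero. Let $n'$ be an integer in $(d/2,n_*-\ell]$. The pair $(w,r-r_t)$ solves (3.1) with data $f+\phi*r_t$, $g+r_tb$ and $U^1*r_t$. We apply lemma 3.1 to it at the level $n'+\ell$, and then integrate the equation for $w$, using (2.1). This gives
$$\sup_s\|(w_s,r_s)\|_{n'}\le C\Big(\|r_t\|_{n'+2\ell+2}+\sup_s\|(f_s,g_s)\|_{n'+2\ell+2}\Big).\tag{3.7}$$

We argue by induction on $i$. The case $i=0$ is (3.6). Let $\partial$ be a derivative of order $i\ge1$.

If $\partial$ contains $\partial_s$, the equations (3.4) express $\partial(v,\rho)$ through derivatives of lower order. By (1.1) and (2.1), it is bounded in $H^{n-(i-1)\kappa-\ell}$.

Otherwise, $(w,r)=\partial(v,\rho)$ solves (3.1) with $a=\rho$, $b=\nabla v$ and $h=0$. The source $f$ is a combination of terms $\Pi(\nabla\partial'v\cdot\nabla\partial''v)$, and $g$ of terms $\partial'\rho\,\nabla\partial''v$, where $\partial'$ and $\partial''$ have order less than $i$. Differentiating the identity $\rho|_{s=t}=\Pi\bar\rho$, we see that $r_t$ is a combination of $\partial(\Pi\bar\rho)$ and of derivatives of $\rho$ of order $i$ which contain $\partial_s$. So $r_t$ has mean zero, and $r_t,f,g$ are bounded in $H^{n-(i-1)\kappa-\ell}$. Now (3.7) applies with $n'=n-i\kappa$. ∎

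We write $(v^N,\rho^N)$ for the admissible solution from now on.

**Lemma 3.4.** *Along a subsequence, the maps $(s,t,\bar\rho)\mapsto(v^N_s,\rho^N_s)\in H^{m'+j}$ converge, together with their derivatives up to order $j$, uniformly for $\bar\rho\in\mathcal D$ and bounded $t\le s\le0$. The limit $(v,\rho)$ solves (2) with $\rho_t=\bar\rho$, and $\frac1{2R}\le\rho\le2R$. The functions $v$, $\nabla v$, $\rho$, $\phi*\rho$ and $U^1*\rho$ are of class $C^j$ in $(s,q,t,\bar\rho)$.*

**Proof.** Take $n=n_*-\ell$ in lemma 3.3. The derivatives up to order $j+1$ are then bounded in $H^{m'+j+1}$, which embeds compactly in $H^{m'+j}$. Since $\mathcal D$ is convex, the derivatives up to order $j$ are equi-Lipschitz when $\bar\rho$ and the directions are measured in $H^n$. Both $\mathcal D$ and the unit ball of $H^m$ are totally bounded in $H^n$, because $m>n$. The Ascoli–Arzelà theorem gives the subsequence, with a diagonal argument if $I$ is unbounded.

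This convergence allows us to pass to the limit in (3.4) and in the pointwise bounds of (3.5). The last assertion follows from (2.1) and the embedding $H^{m'+j-\ell}\subset C^j$. ∎

It remains to show that solutions of (2) are minimizers. We state this in a form which also serves for theorem 4.

**Lemma 3.5.** *Let $(v,\mu_s)$ solve (2) on $[t,0]$ with $\mu_t=\mu_\psi$, the second equation holding in the weak sense. Suppose that $v\in C^1$ and that $\nabla v$ is $\Lambda$-Lipschitz in $q$. Let $X_s$ be the flow of $-\nabla v$ with $X_t=\mathrm{id}$, and let $\sigma_s=X_s\circ\psi$.*

*1) The minimum in (3) equals $v(t,q)$, and it is attained only at $y_s=X_s(q)$.*

*2) Let $\gamma\ne\sigma$ be a curve from $\psi$ such that every pair $(\mu_s,\mu_{\gamma_s})$ satisfies (2.4). If $K|t|(1+|t|)e^{2\Lambda|t|}<\frac12$, then $\mathcal A(t,\gamma)>\mathcal A(t,\sigma)$.*

**Proof.** The continuity equation gives $\mu_{\sigma_s}=\mu_s$. By the first equation of (2), every path $y$ satisfies
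$$\int_t^0\Big[\tfrac12|\dot y_s|^2-F(y_s,\mu_s)\Big]ds+u_0(y_0,\mu_0)=v(t,y_t)+\tfrac12\int_t^0|\dot y_s+\nabla v(s,y_s)|^2ds.\tag{3.8}$$
This proves 1).

For 2), let $\nu_s=\mu_{\gamma_s}$. By (1.2) and (2.4), the interaction terms in $\mathcal A(t,\gamma)$ are bounded below. So we may suppose that $\gamma$ has finite kinetic energy. We apply (3.8) to $\gamma(\omega)$ and to $\sigma(\omega)$, integrate in $\omega$ and use (1.2). The result is
$$\mathcal A(t,\gamma)-\mathcal A(t,\sigma)=\tfrac12\mathcal I-\int_t^0Q_\phi(\nu_s-\mu_s)\,ds+Q_{U^1}(\nu_0-\mu_0),$$
where $\mathcal I=\int_t^0\|\dot\gamma_s+\nabla v(s,\gamma_s)\|_M^2\,ds$. By Gronwall's lemma,
$$\mathcal W_2(\mu_s,\nu_s)^2\le\|\gamma_s-\sigma_s\|_M^2\le|t|e^{2\Lambda|t|}\mathcal I.$$
In particular $\mathcal I>0$, and (2.4) concludes. ∎

## §4. The master equation

Let $u^N(t,q,\bar\rho)$ and $\tilde u(t,q,\bar\rho)$ be the values of $v^N$ and $v$ at $s=t$.

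**Lemma 4.1.** *The function $\tilde u$ is a classical solution of (4) on $I\times\mathcal D$.*

**Proof.** By lemma 3.4, $(t,\bar\rho)\mapsto\tilde u(t,\cdot,\bar\rho)\in H^{m'+2}$ is of class $C^j$. Lemma 3.3 with $i=1$ and $n=m'$ gives
$$|\delta u^N(t,q,\bar\rho)[\eta]|\le C\|\eta\|_{m'}.$$
The same bound holds for $\delta\tilde u$. By density, $\delta u^N[\eta]\to\delta\tilde u[\eta]$ for every $\eta\in H^{m'}$ of mean zero.

Fix $t<0$ and $\bar\rho\in\mathcal D$. For $s>t$ close to $t$, the density $\bar\rho+\rho_s^N-\rho_t^N$ lies in $\mathcal D$, and its projection is $\rho^N_s$. The restriction of $(v^N,\rho^N)$ to $[s,0]$ is admissible. The uniqueness in lemma 3.2 therefore gives
$$u^N(s,q,\bar\rho+\rho^N_s-\rho^N_t)=v^N_s(q).$$
We differentiate at $s=t$ and use (3.4):
$$\partial_tu^N+\delta u^N\big[\Pi\operatorname{div}\big((\Pi\bar\rho)\nabla u^N\big)\big]=\tfrac12\Pi|\nabla u^N|^2+\phi*\Pi\bar\rho.$$
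By continuity this also holds at $t=0$. As $N\to\infty$, the argument of $\delta u^N$ converges in $H^{m'}$ to $\operatorname{div}(\bar\rho\nabla\tilde u)$. Hence every term converges, and the limit is (4). The final condition comes from (2). ∎

**End of the proof of theorems 1 and 3.** Let $(v,\rho)$ be given by lemma 3.4 and let $\sigma_s=X_s\circ\psi$. In the short time case, (3.6) bounds $\Lambda$ uniformly. After reducing $T$, lemma 3.5 and cases a), b) of lemma 2.1 give point 1). In the long time case $K=0$ by case c), so lemma 3.5 applies for all $t$.

Point 2) follows from lemma 3.4, since the minimal action is
$$\tfrac12\int_t^0\big(|\nabla v|^2-\phi*\rho,\ \rho\big)\,ds+\big(U^0+\tfrac12U^1*\rho_0,\ \rho_0\big).$$
By lemma 3.5 we have $u=\tilde u$, so point 3) is lemma 4.1. If $U^0=0$, problem (3.4) commutes with translations, and $u^N$ and $u$ are equivariant.

Finally, lemma 3.5 also applies on every interval $[s,0]\subset[t,0]$. Hence the restriction of $\sigma$ is the unique minimizer from $(s,\sigma_s)$, and (3) gives $u(s,\cdot,\sigma_s)=v(s,\cdot)$. Together with point 1) of that lemma, this proves point 4). ∎

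## §5. Necessity of the assumptions

**Proof of theorem 2.** For $k\ne0$, let $\alpha_k=4\pi^2|k|^2$.

**Step 1.** Let $\zeta$ be smooth on $[t,0]$ with $\zeta_t=0$, and set
$$\gamma_s=\psi+\epsilon\,\zeta_s\frac k{|k|}\sin(2\pi k\cdot\psi).$$
For small $\epsilon$, the law of $\gamma_s$ has a smooth density, equal to $1-2\pi|k|\epsilon\zeta_s\cos(2\pi k\cdot x)+O(\epsilon^2)$ in every $H^n$. Therefore the action of $\gamma$ minus that of the constant curve is
$$\frac{\epsilon^2}4\Big[\int_t^0\big(\dot\zeta_s^2-\alpha_k\hat\phi(k)\zeta_s^2\big)ds+\alpha_k\hat U^1(k)\zeta_0^2\Big]+O(\epsilon^3).$$
Under the first hypothesis, fix $\zeta\not\equiv0$ with $\zeta_0=0$. Under the second, fix $\zeta_s=s-t$. In both cases the bracket is negative for a suitable $k$. This proves 1).

**Step 2.** Suppose that $u$ is an equivariant classical solution on $[-T,0]\times\mathcal D$. Then $u(t,\cdot,1)$ is constant. The operator $A_t\eta=\delta u(t,\cdot,1)[\eta]$ commutes with translations. After complexification, it multiplies $e^{2\pi ik\cdot x}$ by a number $c_k(t)$, which is continuous in $t$.

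Let $\eta$ be $\cos(2\pi k\cdot x)$ or $\sin(2\pi k\cdot x)$. As $\epsilon\to0$,
$$\epsilon^{-1}\nabla u(t,\cdot,1+\epsilon\eta)\to\nabla A_t\eta\quad\text{in }H^{m'+1},$$
boundedly in $t$. Moreover, $\delta u(t,q,1+\epsilon\eta)$ stays bounded on $H^{m'}$ and converges weakly to $\delta u(t,q,1)$. So we can integrate (4) in time at $\rho=1+\epsilon\eta$ and differentiate at $\epsilon=0$, by dominated convergence. We get
$$A_t\eta=U^1*\eta-\int_t^0\big(\phi*\eta-A_s\Delta A_s\eta\big)\,ds.$$
Thus $y(\tau)=\alpha_kc_k(-\tau)$ solves, on the whole of $[0,T]$,
$$y'=-\alpha_k\hat\phi(k)-y^2,\qquad y(0)=\alpha_k\hat U^1(k).$$
The data are real, so $y$ is real.

If $\hat\phi(k)>0$, then $y$ blows up before the time $\pi(\alpha_k\hat\phi(k))^{-1/2}$. Under the first hypothesis, this is less than $T$ for some $k$.

Under the second hypothesis, let $B>\sup_k\alpha_k|\hat\phi(k)|$. If $y(0)\le-\sqrt{2B}$, then $y'\le-y^2/2$, and $y$ blows up no later than $2/|y(0)|$. This too is less than $T$ for some $k$. In both cases we have a contradiction. ∎

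## §6. Rough initial measures

In this section the data are those of theorem 4. Let $Y=W^{2,p'}$ if $p>1$ and $Y=C^2$ if $p=1$. Smooth functions are dense in $Y$. By Hölder's inequality and density, $\gamma\mapsto\phi*\mu_\gamma$ is continuous from $M_R$ to $C^2$ and bounded by $CR\|\phi\|_Y$.

**Definition.** A map $\Phi$ from $M_R$ to a normed space is *$L^r$-regular* if there are linear maps $\Phi'(\psi)$, uniformly bounded on $L^r$, and a bounded modulus $\varpi$ such that
$$\|\Phi(\psi+h)-\Phi(\psi)-\Phi'(\psi)h\|\le\varpi(\|h\|_{L^\infty})\,\|h\|_{L^r}$$
whenever $\psi,\psi+h\in M_R$ and $h\in L^r$. We use the same term for maps of several variables; the increments of finite dimensional variables are counted in both norms.

An $L^r$-regular map is Lipschitz for the $L^r$ norm.

**Lemma 6.1.** *Let $\phi\in Y$.*

*1) For every $r\in[1,\infty]$, the map $(\sigma,\gamma)\mapsto(\nabla\phi*\mu_\gamma)\circ\sigma$ is $L^r$-regular from $M_R\times M_R$ to $L^r$.*

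*2) For $\gamma,\gamma'\in M_R$ we have $\|\nabla\phi*(\mu_\gamma-\mu_{\gamma'})\|_{L^\infty}\le C\|\gamma-\gamma'\|_{L^\infty}$.*

*3) There is $r<\infty$, with $r=1$ if $p=1$, such that $(q,\gamma)\mapsto\phi*\mu_\gamma(q)$ is $L^r$-regular. Its derivative is uniformly continuous in $q$.*

**Proof.** For smooth $\phi$, all the assertions follow from Taylor's formula. The maps and their formal derivatives are linear in $\phi$. By density, it is enough to bound their Lipschitz constants and the norms of their derivatives by $C\|\phi\|_Y$. This is immediate for $p=1$.

Let $p>1$. By the pointwise inequality for Sobolev functions (see [13]), there is a periodic $G\ge|\nabla^2\phi|$ such that $\|G\|_{L^{p'}}\le C\|\phi\|_Y$ and
$$|\nabla\phi(x)-\nabla\phi(y)|\le|x-y|\,(G(x)+G(y))$$
for $x,y$ outside a null set. If $\gamma\in M_R$, then
$$\sup_q\int_\Omega G(\pm(q-\gamma(\omega)))\,d\omega\le R\|G\|_{L^{p'}}.$$
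This gives 2). By Schur's test, it also shows that the kernel $G(\sigma(\omega)-\gamma(\omega'))$ acts on every $L^r$ with norm at most $R\|G\|_{L^{p'}}$, which gives 1).

For 3), the Sobolev embedding gives $\nabla\phi\in L^{ap'}$ for some $a>1$. So the pointwise inequality holds for $\phi$ itself, with a function $G_0\ge|\nabla\phi|$ in $L^{ap'}$. The function $G_0(q-\gamma)$ is bounded in $L^a(\Omega)$ by $C\|\phi\|_Y$, and we take $r=a'$. ∎

**Proof of theorem 4. Step 1.** We construct a solution of (2). Let $\psi\in M_R$ and let $\gamma$ be a continuous curve in the closed set $M_{2R}$. The potentials $F(\cdot,\mu_{\gamma_s})$ and $u_0(\cdot,\mu_{\gamma_0})$ are bounded in $C^2$. For small $T$, the method of characteristics [7] gives a $C^1$ solution $v$ of the Hamilton–Jacobi equation with these potentials, whose gradient is $\Lambda$-Lipschitz in $q$. Here $\Lambda$ depends only on $R$ and on the data.

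The flow $X_s$ of $-\nabla v$ is bi-Lipschitz with constant $e^{\Lambda T}$. Hence $\sigma_s=X_s\circ\psi$ lies in $M_{2R}$ for small $T$. With the time variable $\theta\in[0,1]$ defined by $s=t(1-\theta)$, the equations of the characteristics read
$$\sigma_\theta=\psi+t\theta\,\nabla u_0(\sigma_1,\mu_{\gamma_1})+t^2\int_0^1\min(\theta,\theta')\,\nabla F(\sigma_{\theta'},\mu_{\gamma_{\theta'}})\,d\theta'.\tag{6.1}$$
By lemma 6.1, the right side is $CT$-Lipschitz in $(\sigma,\gamma)$ for the norm $\sup_\theta\|\cdot\|_M$. So $\gamma\mapsto\sigma$ is a contraction for small $T$, and its fixed point solves (2).

Point 1) now follows from lemma 3.5 and case d) of lemma 2.1, as in section 4. Reducing $T$, we may suppose that the construction also works with $2R$ in place of $R$. The two constructions agree on $M_R$, by uniqueness of the fixed point.

**Step 2.** Let $r$ be as in point 3) of lemma 6.1. We write (6.1) with $\gamma=\sigma$ as $\sigma=\psi+\Theta(t,\sigma)$. The map $\Theta$ is bounded in $L^\infty$, polynomial in $t$ and $L^r$-regular. For small $T$ it is $\frac12$-Lipschitz in $\sigma$, both for $\sup_\theta\|\cdot\|_{L^r}$ and for $\sup_\theta\|\cdot\|_{L^\infty}$, and $\|\partial_\sigma\Theta\|\le\frac12$.

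It follows that $(t,\psi)\mapsto\sigma$ is Lipschitz for both norms. Inserting this in the expansion of $\Theta$, we see that $(t,\psi)\mapsto\sigma$ is $L^r$-regular on $[-T,0]\times M_{2R}$. Its derivative is
$$(\tau,h)\mapsto(\mathrm{Id}-\partial_\sigma\Theta)^{-1}(h+\tau\,\partial_t\Theta).$$

**Step 3.** Let $z=(t,q,\psi)$. Describing a path by its velocity $c\in C([0,1],\mathbf R^d)$, we have $u(z)=\min_cJ(z,c)$, where
$$J(z,c)=|t|\int_0^1\Big[\tfrac12|c_\theta|^2-F(y_\theta,\mu_{\sigma_\theta})\Big]d\theta+u_0(y_1,\mu_{\sigma_1}),\qquad y_\theta=q+|t|\int_0^\theta c_{\theta'}d\theta'.$$
By step 2 and lemma 6.1, $J(\cdot,c)$ is $L^r$-regular, uniformly for bounded $c$, and its derivative is uniformly continuous in $c$. The optimal velocity $c(z)$ solves
$$c_\theta=-\nabla u_0(y_1,\mu_{\sigma_1})+|t|\int_\theta^1\nabla F(y_{\theta'},\mu_{\sigma_{\theta'}})\,d\theta'.$$
The right side is a contraction in $c$. By point 2) of lemma 6.1, $c(z)$ is bounded, and it is Lipschitz in $z$ for the uniform norms. The inequalities
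$$J(z',c(z'))-J(z,c(z'))\le u(z')-u(z)\le J(z',c(z))-J(z,c(z))$$
then show that $u$ is $L^r$-regular. Since $r<\infty$, its derivative in $\psi$ is represented by a function $Du\in L^{r'}\subset L^1$.

**Step 4.** We return to the time $s$. Let $t<0$ and $\psi\in M_R$. We have $u(s,q,\sigma_s)=v(s,q)$ and, in $L^\infty$,
$$\sigma_s=\psi-(s-t)\nabla u(t,\psi(\cdot),\psi)+O((s-t)^2).$$
Differentiating at $s=t$ and using the first equation of (2), we obtain (4). At $t=0$ we have $u=u_0$, and (6.1) gives $\partial_t\sigma_1=\nabla u_0(\psi,\mu_\psi)$. Step 3, with $c=-\nabla u_0(q,\mu_\psi)$, then yields
$$\partial_tu=\tfrac12|\nabla u_0|^2+F+\int_\Omega Du\cdot\nabla u_0(\psi,\mu_\psi)\,d\omega,$$
which is again (4).

Finally, let $p=1$, so that $r=1$ and $M_R=M$. We split an increment $h\in M$ as $h1_{\{|h|\le\epsilon\}}+h1_{\{|h|>\epsilon\}}$. The second term has $L^1$ norm at most $\|h\|_M^2/\epsilon$. Therefore the remainder in the expansion of $u$ is $o(|t'-t|+|q'-q|+\|h\|_M)$, uniformly in the base point. A uniformly differentiable function is of class $C^1$. ∎
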